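# Staggered Residues and a 33/20 Lower Bound for Cost-Preserving Single-Source Unsplittable Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must $C$ be if every fractional single-source flow $\mathbf x$ is to have an unsplittable rounding $\mathbf y$ with $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$ and $y_a\le x_a+Cd_{\max}$ on all arcs? Rybin refuted Goemans' value $C=1$ in July 2026. Nikolenko then certified $C\ge1.28249\ldots$ on a common-point interval instance, and conjectured that such instances cannot force more than $4/3$.

**Lower bounds:** we prove
$$C\ \ge\ \frac{33}{20}=1.65 .$$
Our instances are common-point interval instances with Nikolenko's costs, so the $4/3$ conjecture is false. Their demands can be taken arbitrarily close to one another. Without costs, the same construction forces a two-sided deviation arbitrarily close to $\frac75d_{\max}$.

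**Few demand values:** in the same class, with the same costs, three demand values force constants arbitrarily close to $13/8$, whereas $K$ values never force more than $(K+1)/2$.

All proofs are elementary and use no computer search.

## 1 Introduction

In the *single-source unsplittable flow* problem we are given an acyclic digraph with arc costs $\mathbf c\ge0$, a source $s$, and terminals $t_1,\dots,t_k$. Terminal $t_i$ has demand $d_i>0$, and $d_{\max}$ is the largest demand. We are also given a fractional flow $\mathbf x$ that meets the demands. The task is to serve each terminal along a single path while keeping the resulting load vector $\mathbf y$ close to $\mathbf x$.

By a theorem of Dinitz, Garg and Goemans [3], one can always achieve $y_a\le x_a+d_{\max}$ on all arcs. Call $C$ a *cost-preserving constant* if one can always achieve
$$\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x\qquad\text{and}\qquad y_a\le x_a+Cd_{\max}\ \text{ for all }a .$$
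Goemans conjectured that $1$ is such a constant, and Rybin [13] found a counterexample. Nikolenko showed $C\ge1.1397\ldots$ in [11] and $C\ge1.28249\ldots$ in [12]. The latter is the largest published lower bound we know of.

Nikolenko's instances are *cells* (Definition 3.2). In a cell, each terminal leaves a directed path either early or late, and the cost counts early departures. He conjectured that the supremum of the constants forced by cells is $4/3$ [12, Conjecture 1.1], and he proved a ceiling of $3/2$ for a subfamily. We show that cells exceed both values.

**1. A lower bound of 33/20.** There are cells with nearly equal demands that force constants arbitrarily close to $33/20$ (Theorem 4.1). The construction has four layers, and each contributes one term of
$$\frac{33}{20}=1+\frac1{20}+\frac1{10}+\frac12 .$$
The first layer makes the rounding error oscillate. The last layer uses the cost constraint to force one extra late departure, which loads half of the path. The two middle layers carry the bound past $3/2$. Each of them compares copies of a gadget whose errors lie in different cosets of one lattice, so that some copy must be worse than the average.

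**2. Two-sided rounding without costs.** The same construction gives acyclic instances in which every unsplittable flow has $|y_a-x_a|>(\frac75-\varepsilon)d_{\max}$ on some arc (Theorem 4.2).

**3. Few demand values.** Cells whose demands are three consecutive integers force constants approaching $13/8$ (Theorem 5.1). A cell with $K$ demand values forces at most $(K+1)/2$ (Theorem 5.2). Three is therefore the least number of values with which a cell can exceed $3/2$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| cost-preserving, all instances | $33/20$ (Thm. 4.1) | $O(\log k)$ [5] |
| cost-preserving, cells with three demand values | $13/8$ (Thm. 5.1) | $2$ (Thm. 5.2) |
| two-sided, no costs, all acyclic instances | $7/5$ (Thm. 4.2) | $O(\log k)$ [5] |

*Table 1: Worst-case additive error, in units of $d_{\max}$.*

Section 2 reviews earlier work and Section 3 sets up notation. Section 4 contains the main construction, Section 5 treats few demand values, and Section 6 lists open problems.

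## 2 Related work

**Upper bounds.** Goemans' value $C=1$ is correct when the demands form a divisibility chain [14, 9] and on series-parallel digraphs [8]. On planar acyclic digraphs $C=2$ works [17]. Swamy, Traub, Vargas Koch and Zenklusen [15] turn a general two-sided error bound into a cost-preserving one at the loss of a factor two. For arbitrary acyclic instances, Kumar and Swamy [5] preserve the cost with two-sided error $O(\log k)d_{\max}$. We know of no proof that a finite cost-preserving constant exists.

**Counterexamples.** Ge, Xie, Li and Li [4] characterize the counterexamples on Rybin's digraph, and Afrasyab [1] realizes independence systems by flow instances. Bérczi, Liu, Reis and Tarnawski [2] refute the conjecture of Morell and Skutella [9] that $|y_a-x_a|\le d_{\max}$ is attainable without costs.

The closest work is [12]. From it we take the class of cells, its description by two orders, and the device of placing the total share just above an integer. That device is already visible in Rybin's example.

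**Discrepancy.** Lemma 4.3 is a weighted tree version of a phenomenon familiar from lower bounds for chairman assignment [16, 6]: many partial sums can have unfavourable fractional parts at the same moment. Collecting a forced residue at each of several scales is in the spirit of the three-permutation construction of Newman and Nikolov [10]. The rounding rule in Theorem 5.2 is Madow's systematic sampling [7] with chosen thresholds. We prove everything that our theorems use.

## 3 Preliminaries

### 3.1 Routings and critical constants

A *routing* selects one $s$–$t_i$ path for every terminal. If $\mathbf y$ is its load vector, then $y_a-x_a$ is its *overload* on arc $a$. The routing is *cost-good* if $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$.

**Definition 3.1.** The *critical constant* $C^\star$ of an instance is the minimum of $\max_a(y_a-x_a)/d_{\max}$ over its cost-good routings.

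Every cost-preserving constant is at least $C^\star$.

### 3.2 Cells

**Definition 3.2 (cell [12]).** A *cell* is built on a directed path $s=v_0\to v_1\to\dots\to v_N$, called the *spine*, whose arc $v_av_{a+1}$ has index $a$.

- Terminal $i$ has an interval $I_i=[\ell_i,r_i]$ of spine arcs, and some *common arc* lies in all these intervals.
- Two arcs enter $t_i$: the *early* exit $v_{\ell_i}t_i$ and the *late* exit $v_{r_i+1}t_i$.
- The early exit has unit cost $1/d_i$. Late exits and spine arcs cost nothing.
- The flow $\mathbf x$ sends a *share* $f_i\in[0,1]$ of the demand $d_i$ through the late exit, and the rest through the early exit.

Each terminal has exactly two paths. A routing is thus a vector $\mathbf z\in\{0,1\}^k$, where $z_i=1$ means late. For every spine arc $a$,
$$y_a-x_a=\sum_{i:\,a\in I_i}d_i(z_i-f_i),\qquad\text{and}\qquad \mathbf c^{\mathsf T}(\mathbf y-\mathbf x)=-\sum_i(z_i-f_i).\tag{1}$$
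The overload of an exit is at most $d_{\max}$. If $\sum_if_i\equiv\eta\pmod 1$ with $0<\eta<1$, then every cost-good routing satisfies
$$\sum_i(z_i-f_i)\ \ge\ 1-\eta .\tag{2}$$

### 3.3 Gadgets, ports and peaks

We assemble cells from pieces. A port, defined next, is a stretch of spine whose position has not yet been decided.

**Definition 3.3 (gadget).** A *gadget* has finitely many *ports*, each labelled left or right, and finitely many terminals. Terminal $i$ has a demand $d_i$ and a share $f_i$, and is attached to one left port and one right port. Each port linearly orders the terminals attached to it.

An *error vector* is a vector $\mathbf e$ of the form $\mathbf z-\mathbf f$ or $\mathbf f-\mathbf z$, with $\mathbf z$ binary. Inequalities about gadgets are always asserted for all error vectors.

The *walk* at a port $p$ is the sequence of partial sums, in the order of $p$, of the numbers $d_ie_i$ if $p$ is a left port, and of the numbers $-d_ie_i$ if $p$ is a right port. The walk starts at $0$. Its maximum is the *peak* $H_p\ge0$, and its last value is the *total* $T_p$. Each terminal appears once with each sign, so $\sum_pT_p=0$.

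Ports $p_0,\dots,p_n$ on the same side can be *concatenated* into one port $p$ by listing their terminals one port after another. Then
$$H_p=\max_j\,\bigl(T_{p_0}+\dots+T_{p_{j-1}}+H_{p_j}\bigr).\tag{3}$$

Suppose gadgets $\Gamma_0,\Gamma_1,\dots$ have the same port names. Their *stack* is obtained by concatenating equally named ports, always in the order $0,1,\dots$. Write $H_p^{(j)}$ and $T_p^{(j)}$ for peaks and totals in $\Gamma_j$. By (3), for all weights $w_p\ge0$ and every $j$,
$$\sum_pw_pH_p\ \ge\ \sum_pw_pH_p^{(j)}+\sum_{j'<j}\sum_pw_pT_p^{(j')}.\tag{4}$$
If all weights are equal, the last term vanishes.

**Observation 3.4.** *A gadget with one left port $P$ and one right port $Q$ defines a cell with the same demands and shares. The quantity*
$$\Omega(\mathbf e)=\max(H_P,\ T_P+H_Q)$$
*equals the maximum of $y_a-x_a$ over the spine when $\mathbf e=\mathbf z-\mathbf f$, and the maximum of $x_a-y_a$ when $\mathbf e=\mathbf f-\mathbf z$.*

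*Proof.* Place the early exits at $v_1,\dots,v_k$ in the order of $P$. Place the late exits at $v_{k+1},\dots,v_{2k}$ in the order of $Q$. Arc $k$ is common to all intervals. For $\mathbf e=\mathbf z-\mathbf f$, equation (1) shows that the overloads along the spine follow the walk at $P$, and then the walk at $Q$ shifted by $T_P$. Negating $\mathbf e$ negates both walks. ∎

The two middle layers of the construction rest on the following fact.

**Lemma 3.5 (staggering).** *If $Z_0,\dots,Z_{m-1}$ are pairwise distinct multiples of $1/m$, then*
$$m\max_jZ_j\ \ge\ \sum_jZ_j+\frac{m-1}2 .$$

*Proof.* The distances of the $Z_j$ from their maximum are distinct nonnegative multiples of $1/m$. They add up to at least $(0+1+\dots+(m-1))/m$. ∎

## 4 The 33/20 lower bound

**Theorem 4.1.** *For every $\varepsilon>0$ there is a cell with all demands in $[(1-\varepsilon)d_{\max},d_{\max}]$ and with $C^\star>\frac{33}{20}-\varepsilon$. Hence no number below $33/20$ is a cost-preserving constant.*

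**Theorem 4.2.** *For every $\varepsilon>0$ there is a cell in which every routing, whatever its cost, has $|y_a-x_a|>(\frac75-\varepsilon)d_{\max}$ on some arc.*

Sections 4.1–4.3 build a gadget whose weighted average peak is nearly $23/20$, up to a linear function of $\mathbf e$. Section 4.4 cancels that linear function and adds the contribution of the cost.

### 4.1 The odometer

Consider a tree whose vertices are labelled left or right, with every edge joining the two sides and carrying a positive demand. We turn it into a gadget. The vertices become ports. Each edge becomes a *bundle* of terminals that have the demand of the edge and are attached to its two ends. The *residue* of an edge is the total share of its bundle, modulo $1$.

**Lemma 4.3 (odometer).** *For every integer $g\ge2$ and any prescribed residues, the bundles and the port orders can be chosen so that*
$$\sum_pH_p\ \ge\ \Bigl(1-\frac1g\Bigr)\Delta,$$
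*where $\Delta$ is the sum of the demands of the tree edges.*

*Proof.* **Construction.** Root the tree. Number the other vertices $p_1,\dots,p_r$ so that children precede their parents. Let edge $j$ join $p_j$ to its parent, and let $D_j$ be its demand. Every other edge at $p_j$ has a number smaller than $j$.

Bundle $j$ has $g^j$ terminals, and the $n$-th of them gets the *time* $ng^{r-j}$. All but the last have share $1/g$. The share of the last is chosen in $[0,1)$ to produce the prescribed residue. Each port orders its terminals by time, breaking ties arbitrarily.

**Slacks.** Fix an error vector. For $\tau\in\{0,\dots,g^r-1\}$, let $S_p(\tau)$ be the value of the walk at $p$ after all terminals of time at most $\tau$. Each such terminal is counted once with each sign, so $\sum_pS_p(\tau)=0$. The *slacks* $\sigma_p(\tau)=H_p-S_p(\tau)$ therefore satisfy
$$\sigma_p(\tau)\ge0,\qquad\sum_p\sigma_p(\tau)=\sum_pH_p .$$
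It suffices to find one $\tau$ with $\sigma_{p_j}(\tau)\ge(1-1/g)D_j$ for all $j$.

**Choosing the digits.** Write $\tau$ with $r$ digits in base $g$, the most significant first. Bundle $j$ has $n_j=\lfloor\tau/g^{r-j}\rfloor<g^j$ terminals of time at most $\tau$, and $n_j$ depends only on the first $j$ digits. Hence $\sigma_{p_j}(\tau)$ also depends only on the first $j$ digits.

Suppose that the first $j-1$ digits are fixed, and let digit $j$ range over its $g$ values. Among the bundles at $p_j$, only bundle $j$ changes its contribution. The sum of $e_i$ over its first $n_j$ terminals is congruent to $\pm n_j/g$ modulo $1$, with a fixed sign. So the $g$ values of $\sigma_{p_j}$ are equally spaced modulo $D_j$, and one of them has remainder at least $(1-1/g)D_j$. A nonnegative number is at least its remainder. Choose that digit and continue. Later digits do not affect $\sigma_{p_j}$. ∎

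### 4.2 Rotors: the first staggering

Fix an integer $m\ge2$ and put
$$M=2m+1,\qquad \delta_b=\frac{M-b}{M+1}\quad(b=-1,0,1).$$
Thus $\delta_{-1}=1$ and $\delta_1=m/(m+1)$.

We define a tree with *levels* $u=0,\dots,2m$. Level $u$ consists of left vertices $P_u,L_u$ and right vertices $Q_u^{-1},Q_u^0,Q_u^1$. The edges are as follows.

| Edge | Range | Demand | Kind |
|---|---|---|---|
| $L_uQ_u^b$ | all $u$ and $b$ | $\delta_b$ | straight |
| $P_uQ_u^0$ | all $u$ | $\delta_0$ | straight |
| $P_uQ^1_{u+m+1}$ | $0\le u\le m-1$ | $\delta_1$ | slanted |
| $P_uQ^{-1}_{u-m}$ | $m+1\le u\le2m$ | $\delta_{-1}$ | slanted |

The straight edges form a spanning tree of each level. The slanted edges join level $u$ to level $u+m+1 \bmod M$, for every $u\ne m$. Since $\gcd(m+1,M)=1$, they link the levels into one path. The graph is therefore a tree, with $5M-1$ edges.

Apply Lemma 4.3 to this tree. Concatenate $P_0,\dots,P_{2m}$ into a port $P$, and form $L,Q^{-1},Q^0,Q^1$ in the same way. We call the resulting five-port gadget a *block*.

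A *rotor* is a stack of $m$ blocks, numbered $j=0,\dots,m-1$, with the following residues. In block $j$ the edge $P_0Q^1_{m+1}$ has residue $j/m$, and the other slanted edges have residue $0$. The residues of the straight edges are arbitrary.

**Lemma 4.4.** *In a rotor, let $X_P$ be the sum of $e_i$ over the terminals attached to $P$. Then*
$$M\sum_pH_p+(M+1)T_P\ \ge\ \Bigl(1-\frac1g\Bigr)\Delta+\frac{m-1}2+MX_P .\tag{5}$$

*Proof.* Consider block $j$. Summing the $M$ lower bounds in (3) gives
$$MH_P^{(j)}\ \ge\ \sum_u\bigl(H_{P_u}+(2m-u)T_{P_u}\bigr),$$
and likewise for the other ports. Add these inequalities. A terminal with its left end on level $u$ and its right end on level $u'$ contributes $(u'-u)d_ie_i$ through the totals. The factor $(u'-u)d_i$ is $0$ on straight edges. On the two kinds of slanted edges it is $(m+1)\delta_1=m$ and $-m\delta_{-1}=-m$.

Define $b_i$ by $d_i=\delta_{b_i}$, and let $Y_j$ be the sum of $b_ie_i$ over the terminals of block $j$ attached to $P$. With Lemma 4.3 we obtain
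$$M\sum_pH_p^{(j)}\ \ge\ \Bigl(1-\frac1g\Bigr)\Delta+mY_j .$$
By (4) with equal weights, the right side is also a lower bound for $M\sum_pH_p$ in the rotor, for every $j$.

The residues give $Y_j\equiv\pm j/m\pmod1$, with one sign for all $j$. By Lemma 3.5, some $j$ has
$$mY_j\ \ge\ \sum_{j'}Y_{j'}+\frac{m-1}2 .$$
Finally, $b_i=M-(M+1)d_i$, so $\sum_{j'}Y_{j'}=MX_P-(M+1)T_P$. ∎

### 4.3 Modules: the second staggering

The count $X_P$ in (5) lies in a fixed coset of the integers, so it can be staggered in its turn. Two things are needed first. We must absorb the term $T_P$, which we do by placing $L$ behind $P$. We must also make the offsets in (4) lattice-valued. This is possible because each port $Q^b$ carries only one demand value.

Put
$$w_U=2M+3,\qquad w_{Q^b}=2M+3-\frac M{\delta_b}.$$
Since $M\le M/\delta_b\le M+2+\frac1m$, we have $M\le w_{Q^b}\le M+3$.

**Lemma 4.5.** *There is a gadget with one left port $U$ and three right ports $Q^{-1},Q^0,Q^1$, in which all terminals at $Q^b$ have demand $\delta_b$, and there is a fixed vector $\boldsymbol\lambda$, such that*
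$$\sum_pw_pH_p\ \ge\ \beta_m+\boldsymbol\lambda^{\mathsf T}\mathbf e,\qquad\text{where}\quad \beta_m=(5M-1)\frac{m-1}{m+1}+\frac{m-1}2+M\,\frac{m-1}{2m}.$$

*Proof.* Take a rotor with $g=m$, and concatenate $P$ and $L$, in this order, into a port $U$. Call the result a *module*. Since $\Delta\ge(5M-1)\frac m{m+1}$, the constant term in (5) is at least
$$\alpha=(5M-1)\frac{m-1}{m+1}+\frac{m-1}2 .$$

By (3), $H_U$ is at least each of $H_P$, $T_P+H_L$ and $T_P$. Hence
$$(2M+1)H_U\ \ge\ M(H_P+H_L)+(M+1)T_P .$$
Peaks are nonnegative, $w_U\ge2M+1$ and $w_{Q^b}\ge M$. So (5) shows that a module satisfies
$$\sum_pw_pH_p\ \ge\ \alpha+MX_P .\tag{6}$$
Moreover, $(w_U-w_{Q^b})\delta_b=M$ for each $b$, which gives
$$\sum_pw_pT_p=M\sum_ie_i .\tag{7}$$

Our gadget is a stack of $m$ modules, numbered $h=0,\dots,m-1$. Let $J_h$ consist of all terminals of the modules before $h$, together with the terminals of module $h$ that were attached to $P$. Put $Z_h=\sum_{i\in J_h}e_i$. By (4), (6) and (7), the stack satisfies
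$$\sum_pw_pH_p\ \ge\ \alpha+MZ_h\qquad\text{for every }h .$$

The residues of the straight edges are still free. Set them to $0$, except for the edge $P_0Q^0_0$ in the first block of each module. For $h=0,1,\dots,m-1$ in turn, choose this residue in module $h$ so that $\sum_{i\in J_h}f_i\equiv h/m\pmod1$. The choice does not affect the sets $J_{h'}$ with $h'<h$.

Now $Z_h\equiv\pm h/m\pmod1$, with one sign for all $h$. Lemma 3.5 gives
$$M\max_hZ_h\ \ge\ M\,\frac{m-1}{2m}+\frac Mm\sum_hZ_h .$$
The last term is a fixed linear function of $\mathbf e$. ∎

Let $W_m$ be the sum of the four weights. Then $W_m=5M+O(1)$ and $\beta_m=(5+\frac14+\frac12)M+O(1)$, so
$$\frac{\beta_m}{W_m}\longrightarrow\frac{23}{20}\qquad(m\to\infty).\tag{8}$$

### 4.4 Strips: cancelling the linear term

A routing could make $\boldsymbol\lambda^{\mathsf T}\mathbf e$ very negative. To deal with this, we spread many copies of the gadget along a spine. Every terminal then loads about half of all ports, by weight. A tiny change in its demand has almost no effect on the peaks of its own copy, yet it is enough to cancel $\lambda_i$ in the sum over all copies.

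**Lemma 4.6 (strip).** *Let $\Gamma$ be a gadget with weights $w_p\ge0$ that sum to $W>0$ on each side, and suppose that*
$$\sum_pw_pH_p\ge\beta+\boldsymbol\lambda^{\mathsf T}\mathbf e .$$
*Let $\gamma\ge0$ be rational. Suppose the ports have rational positions $\xi_p$, lying in $[-\gamma,0]$ for left ports and in $[1,1+\gamma]$ for right ports, such that the two ports of each terminal $i$ are at distance $1/d_i$.*

*Then for all $\eta\in[0,1)$ and $\zeta>0$ there is a cell with $\sum_if_i\equiv\eta\pmod1$ and demands in $[\frac1{1+2\gamma}-\zeta,\,1+\zeta]$, in which*
$$\Omega(\mathbf e)\ \ge\ \frac{\beta/W+\sum_ie_i}{2+2\gamma}-\zeta .$$

*Proof.* Let $n$ be a large integer for which $n\gamma$ and all $n\xi_p$ are integers. Implied constants below do not depend on $n$ or $\mathbf e$.

**Layout.** Take copies $c=0,\dots,n-1$ of $\Gamma$, and put port $p$ of copy $c$ into *slot* $n\xi_p+c$. Left ports land in the slots $-n\gamma,\dots,n-1$, and right ports in the slots $n,\dots,2n+n\gamma-1$.

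A slot receives at most one copy of each port, so its weight is at most $W$. Add to every slot an empty *padding* port, on the side of that slot, whose weight brings the total to exactly $W$.

Add one extra terminal between the padding ports of slots $0$ and $n$, with $d_i=1$ and $\lambda_i=0$. Choose its share so that the total share is congruent to $\eta$ modulo $1$.

Order all ports by slot, breaking ties arbitrarily. Concatenate the left ports in this order, and do the same for the right ports. By Observation 3.4, this defines a cell.

**Demands.** Let $a_i$ be the total weight of the ports that come after the left port of terminal $i$, up to and including its right port. These two ports are $n/d_i$ slots apart, so $|a_i-nW/d_i|\le W$. Replace the demand $d_i$ by
$$d_i'=\frac{nW-\lambda_i}{a_i}=d_i+O(1/n),\tag{9}$$
where each copied terminal inherits its coefficient $\lambda_i$ from $\Gamma$. For large $n$ the new demands are positive and lie in the stated range.

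Write $H_p'$ and $T_p'$ for peaks and totals under the new demands. Each copy has a fixed number of terminals and $|e_i|\le1$, so its peaks change by $O(1/n)$. Padding ports have nonnegative peaks. Summing the hypothesis over the $n$ copies therefore gives
$$\sum_pw_pH'_p\ \ge\ n\beta+\sum_i\lambda_ie_i-O(1).\tag{10}$$

**Averaging.** By (3), every port $p$ satisfies
$$\Omega(\mathbf e)\ \ge\ H'_p+\sum_{q\text{ before }p}T'_q .$$
Terminal $i$ contributes $d_i'e_i$ to the last sum if $p$ is one of the ports counted in $a_i$, and contributes $0$ otherwise. Multiply by $w_p$ and sum over all ports. There are $(2+2\gamma)n$ slots, so (9) and (10) yield
$$(2+2\gamma)nW\,\Omega(\mathbf e)\ \ge\ n\beta+\sum_i(\lambda_i+a_id_i')e_i-O(1)\ =\ n\beta+nW\sum_ie_i-O(1).$$
Divide by $(2+2\gamma)nW$ and take $n$ large. ∎

*Proof of Theorems 4.1 and 4.2.* Take the gadget of Lemma 4.5 and its mirror image, in which the labels left and right are exchanged. The walks of the mirror image under $\mathbf e$ are those of the original under $-\mathbf e$. Since $-\mathbf e$ is again an error vector, the mirror image satisfies the same inequality with $-\boldsymbol\lambda$ in place of $\boldsymbol\lambda$.

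Let $\Gamma$ be the disjoint union of the two gadgets. It has weight $W_m$ on each side, and it satisfies the inequality required in Lemma 4.6 with $\beta=2\beta_m$.

In the original gadget, place $U$ at $0$ and $Q^b$ at $1/\delta_b$. In the mirror image, place $U$ at $1$ and $Q^b$ at $1-1/\delta_b$. Since $1\le1/\delta_b\le1+1/m$, Lemma 4.6 applies with $\gamma=1/m$. It gives a cell with
$$\Omega(\mathbf e)\ \ge\ \frac m{m+1}\Bigl(\frac{\beta_m}{W_m}+\frac12\sum_ie_i\Bigr)-\zeta .\tag{11}$$
All its demands tend to $1$, uniformly, as $m\to\infty$ and $\zeta\to0$.

For Theorem 4.1, take a small $\eta>0$ and $\mathbf e=\mathbf z-\mathbf f$. By (2), every cost-good routing has $\sum_ie_i\ge1-\eta$. By (8), the resulting bound in (11) tends to $\frac{23}{20}+\frac12=\frac{33}{20}$ as $m\to\infty$ and $\eta,\zeta\to0$.

For Theorem 4.2, take $\eta=\frac12$. For any routing, one of the vectors $\mathbf e=\pm(\mathbf z-\mathbf f)$ has $\sum_ie_i\ge\frac12$. By Observation 3.4, $\max_a|y_a-x_a|\ge\Omega(\mathbf e)$. The bound in (11) now tends to $\frac{23}{20}+\frac14=\frac75$. ∎

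*Remark 4.7 (deletion stars).* For cells with $d_{\max}=1$ and integral total share, Nikolenko defines a *deletion-star residual* $B$. He shows that some routing with $\sum_iz_i=\sum_if_i+1$ has spine overload at most $1+B$ [12, Lemma 6.2], and that $B\le\frac12$ when $\sum_if_i=k-2$ [12, Theorem 6.6]. Taking $\eta=0$ in (11) and rescaling gives cells with $B>\frac{13}{20}-\varepsilon$. So the bound $B\le\frac12$ does not extend to arbitrary total share.

## 5 Cells with few demand values

The perturbation (9) may create many distinct demands. If we give up the second staggering, a two-port version of the rotor is already a cell, and no perturbation is needed.

**Theorem 5.1.** *For every integer $m\ge2$ and every $\varepsilon>0$ there is a cell with demands in $\{2m,2m+1,2m+2\}$ and*
$$C^\star\ >\ \frac{13m^2+12m+2}{8m^2+14m+6}-\varepsilon .$$
*The fraction tends to $13/8$ as $m\to\infty$.*

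*Proof.* In the tree of Section 4.2, delete the vertices $L_u$ and merge $Q_u^{-1},Q_u^0,Q_u^1$ into one vertex $Q_u$. Each level is now a single straight edge, and the slanted edges still link the levels into a path. So we again have a tree, with
$$\Delta=M\delta_0+m(\delta_1+\delta_{-1})=(4m+1)\frac{2m+1}{2m+2}.$$

Build a rotor from this tree, with ports $P$ and $Q$. Each port still has one vertex per level, and the edges at $P$ keep their levels and demands. Hence the proof of Lemma 4.4 applies unchanged. All terminals are now attached to $P$, so $X_P=\sum_ie_i$.

By Observation 3.4 this rotor is a cell. The left side of (5) equals
$$MH_P+M(T_P+H_Q)+T_P\ \le\ (2M+1)\,\Omega(\mathbf e).$$
Use the residue of one straight edge to make the total share congruent to a small $\eta>0$. By (2) and (5), every cost-good routing satisfies
$$(4m+3)\,\Omega(\mathbf z-\mathbf f)\ \ge\ \Bigl(1-\frac1g\Bigr)(4m+1)\frac{2m+1}{2m+2}+\frac{m-1}2+(2m+1)(1-\eta).$$
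As $g\to\infty$ and $\eta\to0$, the right side tends to $(13m^2+12m+2)/(2m+2)$. Here $d_{\max}=1$, and multiplying all demands by $2m+2$ does not change $C^\star$. ∎

Small demands already pass $1.28249$, then $4/3$, then $3/2$:

| Demands | $6,7,8$ | $8,9,10$ | $20,21,22$ |
|---|---|---|---|
| Bound approached | $\frac{31}{24}=1.291\ldots$ | $\frac{129}{95}=1.357\ldots$ | $\frac{711}{473}=1.503\ldots$ |

The next theorem shows that a cell with only two demand values cannot pass $3/2$.

**Theorem 5.2.** *If the demands of a cell take the values $1=D_1>D_2>\dots>D_K>0$, then*
$$C^\star\ \le\ \frac{1+D_1+\dots+D_K}2\ \le\ \frac{K+1}2 .$$

*Proof.* The claimed bound is at least $1$, so only spine arcs matter.

**Uncrossing.** Suppose two terminals $i\ne j$ of equal demand have shares in $(0,1)$ and $I_i\subseteq I_j$. Move share from $j$ to $i$ until one of the two becomes integral. This preserves the total share and increases no fractional spine load. It is therefore enough to round the new shares.

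Repeat this step while it is possible, and then set $z_i=f_i$ wherever $f_i$ is integral. The remaining terminals of demand $D_\kappa$ form *class* $\kappa$. No two intervals of a class are nested, so each class can be numbered with both endpoints increasing. Since there is a common arc, the members of a class that cover a given spine arc form a prefix or a suffix.

**Class totals.** Let $\Phi_\kappa$ be the total share of the classes $1,\dots,\kappa$. Put $\rho_\kappa=\lceil\Phi_\kappa\rceil-\Phi_\kappa\in[0,1)$ and $\rho_0=0$. Define
$$X_\kappa=\rho_\kappa-\rho_{\kappa-1}\in(-1,1),\qquad\theta_\kappa=\frac{1+X_\kappa}2\in(0,1).$$

**Rounding.** Fix $\kappa$, and let $F_j$ be the total share of the first $j$ members of class $\kappa$. Give its $j$-th member the value
$$\lfloor F_j+\theta_\kappa\rfloor-\lfloor F_{j-1}+\theta_\kappa\rfloor\in\{0,1\}.$$
The sum of $z_i-f_i$ over the first $j$ members is $\lfloor F_j+\theta_\kappa\rfloor-F_j$, which lies in $(\theta_\kappa-1,\theta_\kappa]$.

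Let $F$ be the share of the whole class. Then $F+X_\kappa$ is an integer and $0<\theta_\kappa-X_\kappa<1$, so $\lfloor F+\theta_\kappa\rfloor=F+X_\kappa$. The sum of $z_i-f_i$ over the whole class is thus $X_\kappa$. The sum over any suffix is at most $X_\kappa+1-\theta_\kappa=\theta_\kappa$.

**Cost and overload.** The routing is cost-good because $\sum_\kappa X_\kappa=\rho_K\ge0$. With $D_{K+1}=0$,
$$\sum_\kappa D_\kappa X_\kappa=\sum_\kappa(D_\kappa-D_{\kappa+1})\rho_\kappa\le1 .$$
By (1), every spine overload is at most $\sum_\kappa D_\kappa\theta_\kappa\le\frac12\bigl(1+\sum_\kappa D_\kappa\bigr)$. ∎

## 6 Discussion and open problems

With equal demands, flow integrality gives the constant $1$. Theorem 4.1 shows that any positive spread of the demands allows constants arbitrarily close to $33/20$. Small differences between demands matter because they accumulate over many terminals, as in (9).

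Our results do not decide Nikolenko's second conjecture, that the optimal constant over all instances is $2$ [12, Conjecture 1.2]. We do not claim that $33/20$ is optimal even for cells.

**Open Problem 6.1 (further staggering).** Can more staggering layers bring the lower bound to $2$ or beyond? The second layer raised the number of vertices per level from two to five, and the extra ports dilute the earlier gain.

**Open Problem 6.2 (three demand values).** The supremum of $C^\star$ over cells with three demand values lies in $[13/8,2]$. What is it?

**Open Problem 6.3 (small instances).** The odometer of a tree with $r$ edges has at least $g^r$ terminals. Can a critical constant of $\frac{33}{20}-\varepsilon$ be forced with a number of terminals polynomial in $1/\varepsilon$?
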